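# Vector-Valued Dynamic Programming for Exact Global Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-path value of a weighted acyclic graph can be made differentiable by regularizing a distribution over all its paths. Mensch and Blondel (2018) showed that, among separable regularizers, only negative entropy lets the smoothed Bellman recursion compute this value. Their result concerns one recursion, with one number per node. We consider all dynamic programs with continuous messages in $\mathbb R^k$, and call the least $k$ that works on every graph the *width* of the regularizer. We give an exact formula for the width of every separable regularizer, attained by an explicit algorithm. Without separability, we show that width one characterizes entropy. We also show that width $k$ forces the smoothed maximum, on bounded inputs with a fixed padding, to depend on at most $k$ exponential-polynomial moments. As a consequence, every regularizer of finite width has a worst-case bias at least logarithmic in the number of paths. Sparse path distributions require infinite width under separability, whereas width two suffices without it.

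## 1 Introduction

Dynamic programming (DP) is often used as a layer in models trained by gradient descent, which requires smoothing its maximum with a regularizer $\Omega$. *Global* smoothing regularizes one maximum over all paths and gives a value $\mathrm{LP}_\Omega$ that depends only on the path scores. *Local* smoothing regularizes each maximum in the Bellman recursion and gives a value $\mathrm{DP}_\Omega$ that is always cheap to compute.

Mensch and Blondel (2018, Proposition 2) proved that, for separable $\Omega$, the two agree on all graphs only for negative entropy. The underlying fact, that only entropy gives an associative smoothed maximum, also appears in the work of Connes and Consani (2011) and Marcolli and Thorngren (2014). Vivier-Ardisson et al. (2026) recently showed that entropy is also the only separable regularizer that makes the smoothed knapsack recursion equivariant under permutations.

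These results all concern a prescribed scalar recursion. Yet many dynamic programs pass vectors, such as $K$-best lists or elements of expectation semirings (Li and Eisner, 2009). Which regularizers admit *some* exact dynamic program, and how large must its messages be? Our answer has three parts.

1) We determine the optimal message dimension, or width, of every separable regularizer (§3.2) and give a program that attains it (§3.3). Every positive integer occurs. The earlier characterization follows from the case of width one, which we prove without separability.

2) We prove a structure theorem for arbitrary regularizers of finite width (§3.2). It implies that none of them avoids the logarithmic bias of entropy, and that none can discard a path permanently (§3.4).

3) We show that, on the Viterbi trellis, a separable regularizer needs either messages of bounded size or messages large enough, up to a constant factor, to store all the weights. Every sparse separable regularizer is of the second kind. We then construct sparse non-separable regularizers of finite width (§4).

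**Notation.** We write $\triangle^D$ for the probability simplex in $\mathbb R^D$ and $H(q)=-\sum_i q_i\log q_i$ for the entropy. A *list* is a real vector of any finite length, $|x|$ is its length, and $(x,z)$ is a concatenation. The constant lists of length $D$ are $\mathbf 0_D$ and $\mathbf 1_D$. Scalar functions and scalar shifts act on lists entrywise.

## 2 Regularizers and their links

A *regularizer* is a family of continuous, strictly convex functions $\Omega:\triangle^D\to\mathbb R$, one for each $D\ge1$. We require that $\Omega$ be invariant under permutations, that $\Omega(q,0)=\Omega(q)$, and that $\Omega(1)=0$. The first condition reflects that paths are unordered. The second makes a path of score $-\infty$ equivalent to an absent path, and the third is a normalization. The smoothed maximum is

$$f(x)={\max}_\Omega(x)\triangleq\max_{q\in\triangle^D}\ \langle q,x\rangle-\Omega(q).\tag{1}$$

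The following facts are standard; see §A.1.

**Lemma 1 (Basic properties).**

1. $f$ is convex, symmetric, non-decreasing and continuously differentiable. Its gradient is the maximizer in (1), and $f(x+c)=f(x)+c$ for $c\in\mathbb R$.
2. $\max(x)\le f(x)\le\max(x)+f(\mathbf 0_D)$.
3. If $x_i\le x_j$, then $\partial_if(x)\le\partial_jf(x)$.
4. $f(x,z)\ge f(x)$. When all entries of $z$ tend to $-\infty$, $f(x,z)\to f(x)$ locally uniformly in $x$, and $\nabla_xf(x,z)\to\nabla f(x)$.

We call $\Omega$ *separable* if $\Omega(q)=\sum_i\omega(q_i)$, with $\omega$ continuous and strictly convex on $[0,1]$ and $\omega(0)=\omega(1)=0$. The last condition costs nothing, since adding an affine function to $\omega$ shifts $f$ by a constant depending only on $D$. We then set

$$\psi(u)\triangleq\max_{q\in[0,1]}qu-\omega(q),\qquad g\triangleq\psi'.$$

The *link* $g$ is continuous and non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Whenever $\sum_ig(x_i-\tau)=1$, we have

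$$\nabla f(x)=g(x-\tau),\qquad f(x)=\tau+\sum_i\psi(x_i-\tau).\tag{2}$$

An *exponential polynomial* is a real-valued linear combination of functions $u^je^{\lambda u}$, with $j\in\mathbb N$ and $\lambda\in\mathbb C$. Its *order* is the dimension of the span of its translates.

**Definition 1 (Tail of a link).** The link $g$ has a *tail of type* $(d,q_\star)$ if it coincides on some half-line $(-\infty,u]$ with an exponential polynomial $\varphi$ of order $d$, and $q_\star=g(u_\star)$, where $u_\star$ is the largest such $u$.

The number $u_\star$ is always finite (§A.2). Negative entropy has type $(1,1)$. A link that vanishes on a half-line has type $(0,0)$. This is the sparse case, which includes sparsemax (Martins and Astudillo, 2016). In every other case with a tail, $d\ge1$ and $q_\star>0$.

## 3 Vector-valued DP layers

We first define the class of programs, then state our main result and the matching algorithm.

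### 3.1 Programs of width $k$

Let $G$ be a directed acyclic graph (DAG) with topologically ordered nodes $1,\dots,N$, unique source $1$ and unique sink $N$. Let $\mathcal E$ be its edge set, $\mathcal P_i$ the set of parents of node $i$, and $\theta_{i,j}\in\mathbb R$ the weight of the edge from $j$ to $i$. Each source-to-sink path $Y\in\mathcal Y$ has score $\langle Y,\theta\rangle$. We write

$$\mathrm{LP}(\theta)\triangleq\max_{Y\in\mathcal Y}\langle Y,\theta\rangle,\qquad \mathrm{LP}_\Omega(\theta)\triangleq f\big((\langle Y,\theta\rangle)_{Y\in\mathcal Y}\big).$$

**Definition 2 (Width).** A *program of width $k$* on $G$ starts from a constant $v_1\in\mathbb R^k$, computes messages

$$v_i=F_i\big((v_j,\theta_{i,j})_{j\in\mathcal P_i}\big)\in\mathbb R^k,$$

and outputs $R(v_N)$. The maps $F_i$ and $R$ are arbitrary and may depend on $G$. We only require each $v_i$ to be a continuous function of $\theta$. We let $\mathrm{width}_G(\Omega)$ be the least width of a program that outputs $\mathrm{LP}_\Omega(\theta)$ for all $\theta$, and we set $\mathrm{width}(\Omega)\triangleq\sup_G\mathrm{width}_G(\Omega)$.

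Without continuity, one real number could encode all the weights. The operator $\mathrm{DP}_\Omega$ is one particular program of width one, given by $v_1=0$ and $v_i=f((\theta_{i,j}+v_j)_{j\in\mathcal P_i})$.

### 3.2 The width of a regularizer

**Theorem 1 (Exact global smoothing).** *Let $\Omega$ be a regularizer.*

1. *$\mathrm{width}(\Omega)=1$ **if and only if** $\Omega=-\gamma H$ for some $\gamma>0$.*

2. *Suppose that $\Omega$ is separable. If its link has a tail of type $(d,q_\star)$ with $q_\star>0$, then*
$$\mathrm{width}(\Omega)=d+\lceil1/q_\star\rceil-1.$$
*In all other cases, $\mathrm{width}(\Omega)=\infty$.*

3. *Suppose that $\mathrm{width}(\Omega)\le k$, with no separability assumption. Then there is a translation-invariant space $V$ of exponential polynomials, with a basis $\varphi_1,\dots,\varphi_d$ and $1\le d\le k$, that has the following property. For every compact interval $J$ of positive length, there is a list $z$ with entries in $J$ such that, for all $D$ and all $x\in J^D$:*

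   *(a) $\nabla f(x,z)$ is obtained by applying some $\varphi\in V$, which may depend on $x$, to the entries of $(x,z)$;*

   *(b) $f(x,z)$ depends on $x$ only through $D$ and the $d$ moments $\sum_{i=1}^D\int_0^{x_i}\varphi_l(t)\,dt$.*

The three claims are proved in §A.4–A.6. If $\mathrm{DP}_\Omega=\mathrm{LP}_\Omega$ on every DAG, then $\Omega$ has width one. The first claim therefore contains the characterization of Mensch and Blondel, and frees it from both separability and the form of the recursion. Its proof reduces to the ratio argument of Luce (1959); see also Pitis (2026).

The other two claims treat all widths and, as far as we know, are new. In the third, the padding $z$ is fixed while $x$ may be arbitrarily long. We show in §4.3 that the statement fails without padding.

Claim 3 is in the spirit of the Pitman–Koopman–Darmois theorem on sufficient statistics. Minimal state dimensions have also been studied for means (Pasteczka, 2019), set functions (Wagstaff et al., 2019) and attention (He and Yu, 2026; Jenkinson Alvarez, 2026). For likelihoods and attention kernels, a sum over the inputs is given from the outset. In claim 3 there is no such sum to start from, and constructing one is the main work.

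**A lower bound from gradients.** For $x\in\mathbb R^n$, define

$$W(x)\triangleq\mathrm{span}\{\nabla_xf(x,z): z\text{ a list, possibly empty}\}\subseteq\mathbb R^n,$$

and let $\mathrm{rank}(\Omega)$ be the supremum of $\dim W(x)$ over all lists $x$.

**Proposition 1 (Rank bound).** *If $k<\mathrm{rank}(\Omega)$, there are a DAG, a compact set of weights and an $\varepsilon>0$ such that every program of width $k$ differs from $\mathrm{LP}_\Omega$ by at least $\varepsilon$ somewhere on that set. In particular, $\mathrm{width}(\Omega)\ge\mathrm{rank}(\Omega)$.*

The proof, in §A.3, combines the rank method of Abelson (1980) with the use of the Borsuk–Ulam theorem for continuous encodings (DeVore et al., 1989). For separable regularizers, we will see that rank and width are equal. Below the width in claim 2, programs therefore cannot even approximate $\mathrm{LP}_\Omega$ arbitrarily well.

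### 3.3 An optimal program

Let the link have a tail of type $(d,q_\star)$ with $q_\star>0$, and set $m\triangleq\lceil1/q_\star\rceil-1$. At most $m$ paths can have probability above $q_\star$. We store their scores individually and summarize the rest with $d$ moments.

Let $V$ be the span of the translates of $\varphi$, and let the coordinates of $\Phi:\mathbb R\to\mathbb R^d$ form a basis of $V$. Then $\Phi'=\mathbf A\Phi$ for some matrix $\mathbf A$, and $\varphi$ has an antiderivative $\Psi\in V$ (§A.2).

**Forward pass.** Node $i$ stores the vector $\mu_i\in\mathbb R^d$ given by

$$\mu_1=\Phi(0),\qquad\mu_i=\sum_{j\in\mathcal P_i}e^{\theta_{i,j}\mathbf A}\mu_j.\tag{3}$$

It also stores, in sorted order, the $m$ largest scores of paths from $1$ to $i$. These are obtained by shifting and merging the lists of its parents. If there are fewer than $m$ such paths, the unused slots hold $0$; which slots are unused depends only on $G$.

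**Output.** If $|\mathcal Y|\le m$, the sink knows all the scores. Otherwise, let $s_1\ge s_2\ge\cdots$ be the path scores. Let $\tau$ be the largest solution of

$$\sum_{l=1}^{|\mathcal Y|}\varphi(s_l-\tau)+\sum_{l=1}^m(g-\varphi)(s_l-\tau)=1,\tag{4}$$

and output

$$\tau+\sum_{l=1}^{|\mathcal Y|}\Psi(s_l-\tau)+\sum_{l=1}^m(\psi-\Psi)(s_l-\tau).\tag{5}$$

The two sums over all paths are linear functions of $e^{-\tau\mathbf A}\mu_N$.

**Proposition 2 (Correctness).** *This program has width $d+m$ and outputs $\mathrm{LP}_\Omega(\theta)$.*

The proof is in §A.5. For fixed $\Omega$, the program takes $O(|\mathcal E|)$ operations and solves one scalar equation. By (2), the gradient is the expected path $\sum_Yg(\langle Y,\theta\rangle-\tau)Y$. To compute it, hold $\tau$ fixed in (5), backpropagate through (3), and backtrack along the $m$ best paths.

### 3.4 Bias and pruning

Global $\ell_2^2$ smoothing has two advantages over entropy. Its error is bounded independently of the graph, and it ignores all paths that are far below the best one. The structure theorem shows that no regularizer of finite width has either advantage.

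**Proposition 3 (Consequences of finite width).** *Let $\Omega$ be any regularizer of finite width.*

1. *There is a constant $c>0$, depending only on $\Omega$, such that on every DAG*
$$\sup_\theta\ \big(\mathrm{LP}_\Omega(\theta)-\mathrm{LP}(\theta)\big)\ge c\log|\mathcal Y|.$$
2. *For every list $x$, there is a list $z$ such that all coordinates of $\nabla_xf(x,z)$ are positive.*

The proof is in §A.7. The order $\log|\mathcal Y|$ is attained by entropy.

**Summary.** For separable regularizers, a $K$-best list together with a linear recursion is optimal whenever any program of bounded width exists. For general regularizers, finite width still forces exponential-polynomial moments, and with them a logarithmic bias.

## 4 Examples

We now apply these results to specific regularizers and to sequence models.

### 4.1 Classical and new regularizers

**Several temperatures.** Take the link $\min(1,\sum_{l=1}^d\alpha_le^{\lambda_lu})$, with $\alpha_l>0$ and distinct $\lambda_l>0$. Integrating its inverse on $(0,1)$ gives a strongly convex $\omega$, whose normalization only shifts the link. The tail has type $(d,1)$, so the width is exactly $d$. The path distribution is a mixture of $d$ Gibbs distributions.

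**Entropy with a quadratic part.** Let $\omega''(q)=\max(1/q,1/q_0)$, with $0<q_0\le1$. The link is exponential until it reaches $q_0$, then affine until it reaches $1$. The width is exactly $\lceil1/q_0\rceil$.

**Tsallis entropies.** Let $\omega(q)=(q^\alpha-q)/(\alpha(\alpha-1))$. For $\alpha>1$, the link vanishes on a half-line. For $0<\alpha<1$, it decays like a power of $|u|$, whereas a tail decays exponentially (§A.2). The width is infinite in both cases.

**Squared $p$-norms.** The regularizer $\frac12(\|q\|_p^2-1)$ with $1<p<2$ (Niculae and Blondel, 2017) is not separable. Its bias is at most $1/2$, so its width is infinite by Proposition 3.

### 4.2 The Viterbi trellis

The trellis $G_{T,S}$ consists of a source, $T$ layers of $S$ states, and a sink, with all edges between consecutive layers. When a separable regularizer has infinite width, the weights of this graph can be compressed by no more than a constant factor.

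**Proposition 4 (Width on the trellis).** *Let $\Omega$ be separable and of infinite width. For all $T\ge3$ and $S\ge2$,*

$$\frac{(T-2)S}{5}\le\mathrm{width}_{G_{T,S}}(\Omega)\le TS.$$

The proof is in §A.8. This applies to structured sparsemax (Blondel et al., 2020), and it needs no complexity-theoretic assumption.

### 4.3 Sparse layers of finite width

Pillutla et al. (2018) and Correia et al. (2020) apply sparsemax to the $K$ best paths only. The resulting value is not differentiable everywhere, because of ties between the $K$-th and $(K+1)$-th paths. One more number per node repairs this.

Let $s$ be the smoothed maximum of $\frac12(\|q\|_2^2-1)$, whose gradient is sparsemax. For $K\ge1$ and $\gamma=7(K+1)$, set

$$B(x)\triangleq\gamma\log\frac{\sum_ie^{x_i/\gamma}}{K+1/2}-1,\qquad f_K(x)\triangleq s\big(s(x),B(x)\big).$$

**Proposition 5 (Sparsity without separability).** *The function $f_K$ is the smoothed maximum of a strongly convex regularizer of width at most $K+1$. If at most $K$ entries of $x\in\mathbb R^D$ lie within $\gamma\log(2D)$ of $\max(x)$, then $f_K(x)=s(x)$ and $\nabla f_K(x)=\nabla s(x)$.*

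The proof is in §A.9. Taking $K=1$ and using claim 1, the least width of a regularizer that can assign probability zero to a path is exactly two.

The same example shows why claim 3 needs padding. Choose points $b_1,\dots,b_d$ far below $0$ at which no nonzero element of $V$ vanishes simultaneously. Then $\nabla f_1(0,b)=(1,0,\dots,0)$, which does not come from any $\varphi\in V$.

## 5 Conclusion

We extended the characterization of entropy in differentiable dynamic programming from one scalar recursion to all programs with continuous messages. For separable regularizers, the optimal message size is given by an explicit formula. For general regularizers, we obtained a necessary condition that forces a logarithmic bias and rules out permanent pruning. We do not have a formula for the width in the non-separable case. Our lower bounds concern message size rather than running time, and the best approximation error at a given width remains open.

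## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 27(2):384–392, 1980.
- P. M. Anselone and J. Korevaar. Translation invariant subspaces of finite dimension. *Proc. AMS*, 15, 1964.
- M. Blondel, A. F. T. Martins and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.
- A. Connes and C. Consani. Characteristic 1, entropy and the absolute point. In *Noncommutative Geometry, Arithmetic, and Related Topics*, 2011.
- G. M. Correia, V. Niculae, W. Aziz and A. F. T. Martins. Efficient marginalization of discrete and structured latent variables via sparsity. *NeurIPS*, 2020.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.
- V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 14, 1980.
- J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.
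- R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
- Z. Li and J. Eisner. First- and second-order expectation semirings with applications to minimum-risk training on translation forests. *EMNLP*, 2009.
- R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
- M. Marcolli and R. Thorngren. Thermodynamic semirings. *J. Noncommut. Geom.*, 2014. arXiv:1108.2874.
- A. F. T. Martins and R. F. Astudillo. From softmax to sparsemax. *ICML*, 2016.
- A. Mensch and M. Blondel. Differentiable dynamic programming for structured prediction and attention. *ICML*, 2018. arXiv:1802.03676.
- V. Niculae and M. Blondel. A regularized framework for sparse and structured neural attention. *NeurIPS*, 2017.
- P. Pasteczka. Online premeans and their computation complexity. arXiv:1910.08392, 2019.
- K. Pillutla, V. Roulet, S. M. Kakade and Z. Harchaoui. A smoother way to train structured prediction models. *NeurIPS*, 2018.
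- S. Pitis. Rationalizing Boltzmann rationality: an axiomatic characterization of entropy-regularized policies. arXiv:2607.17316, 2026.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- G. Vivier-Ardisson, M. E. Sander, A. Parmentier and M. Blondel. Differentiable knapsack and top-$k$ operators via dynamic programming. arXiv:2601.21775, 2026.
- E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1 and of (2)

Strict convexity makes the maximizer in (1) unique, and compactness makes it continuous in $x$. Property 1 then follows from Danskin's theorem and the definition of $f$. Property 2 follows from monotonicity and from the fact that $\Omega$ vanishes at the vertices.

For property 3, suppose that $x_i\le x_j$ and that the maximizer has $q_i>q_j$. Swapping $q_i$ and $q_j$ does not decrease the objective, which contradicts uniqueness.

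For property 4, the inequality follows from $\Omega(q,0)=\Omega(q)$. Since $\Omega$ is bounded on each simplex, the mass that the maximizer puts on $z$ tends to $0$. Any limit point $(q,0)$ of these maximizers satisfies $\langle q,x\rangle-\Omega(q)\ge\limsup f(x,z)\ge f(x)$ along the corresponding subsequence. Hence $q=\nabla f(x)$ and $f(x,z)\to f(x)$. The convergence is locally uniform because all these functions are $1$-Lipschitz for $\|\cdot\|_\infty$.

In the separable case, $g(u)$ is the unique maximizer in the definition of $\psi(u)$. This gives its continuity, monotonicity and limits. For $u\le0$ we have $0\le\psi(u)\le-\omega(g(u))$, so $\psi$ tends to $0$ at $-\infty$. Finally, for $q\in\triangle^D$,

$$\langle q,x\rangle-\Omega(q)=\tau+\sum_i\big(q_i(x_i-\tau)-\omega(q_i)\big)\le\tau+\sum_i\psi(x_i-\tau),$$

with equality at $q=g(x-\tau)$ when this vector sums to one. This proves (2). Such a $\tau$ exists whenever $D\ge2$, by the intermediate value theorem. ∎

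### A.2 Exponential polynomials

We use two consequences of analyticity.

- If $V$ is a $d$-dimensional space of exponential polynomials, every open interval contains points $b_1,\dots,b_d$ such that $\varphi\mapsto\varphi(b)$ is a bijection from $V$ to $\mathbb R^d$. We call them *anchors* for $V$.
- The translates $\varphi(\cdot-s)$ of an exponential polynomial, for $s$ in any nonempty open interval, span all its translates. Indeed, a linear form applied to $\varphi(\cdot-s)$ is analytic in $s$.

The next lemma is a local form of a classical fact (Anselone and Korevaar, 1964).

**Lemma 2 (Finite-dimensional translates).** *Let $h$ be continuous on an open interval $I$. Suppose that every point of $I$ lies in an open interval $I'$ on which, for some $\delta>0$, the translates $h(\cdot-s)$ with $|s|<\delta$ are defined and span a finite-dimensional space. Then $h$ is an exponential polynomial on $I$.*

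*Proof.* Call this space $E$ and let $n=\dim E$. Let $\rho_\eta$ be a smooth mollifier supported in $[-\eta,\eta]$, with $\eta<\delta$. On $I'$, each derivative $h*\rho_\eta^{(j)}$ is a pointwise limit of linear combinations of translates, so it belongs to $E$. Hence $P_\eta(\partial)(h*\rho_\eta)=0$ on $I'$, for a polynomial $P_\eta$ of degree at most $n$ whose coefficient vector has norm one.

Let $\eta\to0$ along a subsequence on which $P_\eta\to P\ne0$. Then $P(\partial)h=0$ on $I'$ in the sense of distributions, so $h$ is an exponential polynomial there. These local expressions agree by analyticity. ∎

**Tails.** Suppose that $g=\varphi$ on a half-line, and let $V$ be the span of the translates of $\varphi$. This space is closed under differentiation, and its elements tend to $0$ at $-\infty$. It thus contains no nonzero constant, so differentiation is a bijection of $V$. Let $\Psi\in V$ satisfy $\Psi'=\varphi$. Both $\Psi$ and $\psi$ vanish at $-\infty$, so

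$$\Psi(u)=\psi(u)\quad\text{for all }u\le u_\star.\tag{6}$$

If $u_\star$ were infinite, then $\varphi=g$ would be bounded, and so would every element of $V$. But $\Psi=\psi$ would be unbounded. Hence $u_\star<\infty$.

With the notation of §3.3, $e^{t\mathbf A}\Phi(u)=\Phi(u+t)\to0$ as $t\to-\infty$. The vectors $\Phi(u)$ span $\mathbb R^d$, so all eigenvalues of $\mathbf A$ have positive real part. Thus $\varphi$ decays exponentially at $-\infty$.

### A.3 Proof of Proposition 1 (rank bound)

**Lemma 3 (Separation).** *Let $1\le n\le\mathrm{rank}(\Omega)$. There are lists $z_1,\dots,z_n$ of a common length $L\ge1$, a sphere $\Sigma\subset\mathbb R^n$ and an $\varepsilon>0$ with the following property. For every continuous $\sigma:\Sigma\to\mathbb R^k$ with $k<n$ and every function $F$, there are $x\in\Sigma$ and $j$ such that*

$$|F(\sigma(x),z_j)-f(x,z_j)|\ge\varepsilon.$$

*If $\Omega$ is separable, one can take $L=1$.*

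*Proof.* Take a list whose space $W$ has dimension at least $n$. Keep $n$ coordinates on which this space projects onto $\mathbb R^n$, and regard the others as part of $z$. This gives $x^0\in\mathbb R^n$ with $W(x^0)=\mathbb R^n$.

Choose $z_1,\dots,z_n$ such that the vectors $\nabla_xf(x^0,z_j)$ form a basis. By property 4 of Lemma 1, we can append very negative entries so that the $z_j$ have a common length $L\ge1$ and the gradients still form a basis.

In the separable case, let $\tau$ be as in (2) for the list $(x^0,z_j)$. The total mass of $z_j$ is less than $1$. It is a value of $g$, because it either lies in $(0,1)$ or equals $0$, the mass of each entry of $z_j$. We can therefore replace $z_j$ by one entry of the same mass without changing $\nabla_xf(x^0,z_j)$.

The map $x\mapsto(f(x,z_j))_{j\le n}$ is $C^1$ with invertible Jacobian at $x^0$, so it is injective on a closed ball of some radius $\delta$ around $x^0$. Let $\Sigma$ be the boundary of this ball. By compactness,

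$$2\varepsilon\triangleq\min_{\|u\|=\delta}\ \max_j\,|f(x^0+u,z_j)-f(x^0-u,z_j)|>0.$$

The Borsuk–Ulam theorem states that a continuous map from a sphere of $\mathbb R^n$ to $\mathbb R^k$, with $k<n$, agrees at some pair of antipodal points. Applied to $\sigma$, it gives two points that $F$ cannot distinguish. The error at one of them is at least $\varepsilon$. ∎

Now take $n=k+1$. Build a DAG with $n$ disjoint two-edge paths from the source to a hub, one edge from the hub to the sink, and $L$ disjoint two-edge paths from the source to the sink. Put the weights $x$ on the first edges of the first group, $z$ on the first edges of the second group, and $0$ elsewhere.

Then $\mathrm{LP}_\Omega=f(x,z)$. The message of the hub is a continuous function $\sigma(x)\in\mathbb R^k$, and the output is a function of $\sigma(x)$ and $z$. Lemma 3 concludes the proof. ∎

### A.4 Proof of Theorem 1, claim 1 (width one)

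For $\Omega=-\gamma H$, the recursion $v_i=\gamma\log\sum_{j\in\mathcal P_i}e^{(\theta_{i,j}+v_j)/\gamma}$ computes $\mathrm{LP}_\Omega$.

Conversely, suppose that the width is one, so that $\mathrm{rank}(\Omega)\le1$. For an entry $t$ of a list $w$, let $p_w(t)$ be the corresponding coordinate of $\nabla f(w)$. Equal entries have equal coordinates by Lemma 1, so this is well defined.

Let $a(u)=\partial_1f(u,0)$. The space $W(s,t)$ is the line spanned by $\nabla f(s,t)=(a(s-t),1-a(s-t))$. Hence, for any two entries $s,t$ of any list $w$,

$$(1-a(s-t))\,p_w(s)=a(s-t)\,p_w(t).\tag{7}$$

If $0<a(u)<1$, then (7) shows that all three coordinates of $\nabla f(0,u,2u)$ are positive, and then that $0<a(2u)<1$. Since $a$ is continuous and $a(0)=1/2$, we get $0<a<1$ everywhere. By (7), all gradients have positive coordinates.

Set $r=a/(1-a)$. Applying (7) to the list $(0,u,u+v)$ gives $r(u+v)=r(u)r(v)$, so $r(u)=e^{\beta u}$ for some $\beta$. If $\beta\le0$, then $a(u)\le1/2$ for $u\ge0$, which contradicts $f(u,0)\ge u$ for large $u$.

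Thus $\nabla f$ is the softmax with temperature $\gamma=1/\beta>0$, and $f(x)=\gamma\log\sum_ie^{x_i/\gamma}+c_D$ on $\mathbb R^D$. Property 4 of Lemma 1 gives $c_D=c_1=0$. Taking convex conjugates yields $\Omega=-\gamma H$. ∎

### A.5 Proof of Proposition 2 and of Theorem 1, claim 2 (separable case)

**Upper bound.** All stored quantities are continuous in $\theta$. Since $\Phi(u+t)=e^{t\mathbf A}\Phi(u)$, induction shows that $\mu_i$ is the sum of $\Phi$ over the scores of the paths from $1$ to $i$. Hence $\sum_l\Phi(s_l-\tau)=e^{-\tau\mathbf A}\mu_N$, and the message of the sink determines (4) and (5).

Assume $|\mathcal Y|\ge m+1$ and let $\tau_0=s_{m+1}-u_\star$. For $\tau\ge\tau_0$ and $l>m$, we have $s_l-\tau\le u_\star$. On $[\tau_0,\infty)$, the left side of (4) therefore equals $\sum_lg(s_l-\tau)$.

This continuous function is at least $(m+1)q_\star\ge1$ at $\tau_0$, and tends to $0$ at $+\infty$. So (4) has a largest solution $\tau$, which satisfies $\tau\ge\tau_0$ and $\sum_lg(s_l-\tau)=1$. By (6) and (2), the output (5) equals $\mathrm{LP}_\Omega(\theta)$. This proves Proposition 2.

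**Vectors in $W(x)$.** For the lower bounds we use the implication

$$\sum_ig(x_i-\tau)<1\quad\Longrightarrow\quad g(x-\tau)\in W(x).\tag{8}$$

If the sum is $0$, this is trivial. Otherwise, choose $c$ with $g(c-\tau)=1-\sum_ig(x_i-\tau)$ and apply (2) to $(x,c)$.

**Finite rank implies a tail.** Suppose that $\mathrm{rank}(\Omega)\le k$, and choose $u_0$ with $g(u_0)<1/(k+1)$. By (8), the matrix $(g(x_i-\tau_j))_{i,j\le k+1}$ is singular whenever all $x_i-\tau_j<u_0$. For every $\delta>0$, the translates $g(\cdot-\tau)$ with $|\tau|<\delta$ thus span a space of dimension at most $k$ on $(-\infty,u_0-\delta)$. By Lemma 2, $g$ has a tail. A link without a tail therefore has infinite rank and infinite width.

**The rank of a link with a tail.** Let the tail have type $(d,q_\star)$, possibly $(0,0)$. Let $m\ge0$ be any integer with $mq_\star<1$. We show that $\mathrm{rank}(\Omega)\ge d+m$.

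Choose $\eta>0$ small, and anchors $b_1,\dots,b_d<u_\star$ for $V$ sufficiently negative, so that

$$m\,g(u_\star+\eta)+\sum_lg(b_l)<1.$$

Choose $u_\star=x_0<x_1<\dots<x_m<u_\star+\eta$ and put $y=(b_1,\dots,b_d,x_1,\dots,x_m)$. By (8), $g(y-\tau)\in W(y)$ for all $\tau\ge0$.

For $\tau>\eta$, this vector equals $\varphi(y-\tau)$, and these translates of $\varphi$ span $V$. So $W(y)$ contains $\{h(y):h\in V\}$, a space that projects bijectively onto the first $d$ coordinates.

Let $e=g-\varphi$. Subtracting $\varphi(y-\tau)$ from $g(y-\tau)$, we find that $W(y)$ also contains

$$\big(\mathbf 0_d,\ e(x_1-\tau),\dots,e(x_m-\tau)\big)\quad\text{for every }\tau\ge0.\tag{9}$$

By maximality of $u_\star$, for each $1\le j\le m$ there is $u_j\in(u_\star,\,u_\star+x_j-x_{j-1})$ with $e(u_j)\ne0$. Take $\tau_j=x_j-u_j>0$. Then $e(x_j-\tau_j)\ne0$. For $i<j$, we have $x_i-\tau_j<u_\star$, so $e(x_i-\tau_j)=0$. The $m$ corresponding vectors (9) are triangular, and $\dim W(y)=d+m$.

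If $q_\star=0$, then $m$ is arbitrary and the rank is infinite. If $q_\star>0$, we take $m=\lceil1/q_\star\rceil-1$, which matches Proposition 2. Together with Proposition 1, this proves claim 2. It also shows that rank and width coincide for separable regularizers. ∎

### A.6 Proof of Theorem 1, claim 3 (structure)

By Proposition 1, $\mathrm{rank}(\Omega)\le k$. Fix $J$. In Steps 1–3, all lists have their entries in $J$. We write $w\succeq z$ if $w$ contains all entries of $z$, counted with multiplicity, and we view finite sets as lists. We keep the notation $p_w$ of §A.4. For a finite set $X$ and a list $w\succeq X$, the restriction $p_w|_X$ belongs to $W(X)$.

**Step 1: the directions that survive every padding.** For a finite set $X\subset J$ and a list $z\succeq X$, let

$$W(X\mid z)\triangleq\mathrm{span}\{p_w|_X:w\succeq z\}\subseteq W(X).$$

These spaces decrease as $z$ grows. Choose $z_X$ that minimizes the dimension, and set $U(X)=W(X\mid z_X)$. Then $W(X\mid z)=U(X)$ for all $z\succeq z_X$. For any $z\succeq X$, comparison with $(z,z_X)$ gives $U(X)\subseteq W(X\mid z)$. So $U(X)$ is the intersection of all these spaces.

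For $X\subseteq X'$, using the list $(z_X,z_{X'})$ shows that

$$U(X')|_X=U(X).\tag{10}$$

Let $d_J\le k$ be the largest dimension of a space $U(X)$. Selecting coordinates and using (10), we find a set $A$ with $|A|=d_J$ and $U(A)=\mathbb R^A$. For each $t\in J$, the restriction map $U(A\cup\{t\})\to\mathbb R^A$ is surjective by (10), hence bijective by maximality of $d_J$. There are thus unique numbers $c_a(t)$ such that

$$v(t)=\sum_{a\in A}c_a(t)\,v(a)\quad\text{for all }v\in U(A\cup\{t\}).$$

Let $V_J$ be the span of the functions $c_a:J\to\mathbb R$. By (10), $V_J|_X=U(X)$ for all $X\supseteq A$, and hence for all finite $X$. Moreover, $V_J$ is exactly the set of functions whose restriction to every finite $X$ lies in $U(X)$. This description does not involve $A$. Since $\nabla f$ is invariant under shifts, it gives

$$V_{J+s}=\{\varphi(\cdot-s):\varphi\in V_J\}.\tag{11}$$

**Step 2: one padding works for all points.** For $w\succeq A$ and an entry $t$ of $w$, define the residual

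$$e_w(t)\triangleq p_w(t)-\sum_{a\in A}c_a(t)\,p_w(a).$$

Write $z_t$ for $z_{A\cup\{t\}}$. By Step 1, $e_w(t)=0$ whenever $w\succeq z_t$. We claim that every $t_0\in J$ has a neighborhood $O$ in $J$ and a list $z\succeq A$ such that $e_w(t)=0$ for all $w\succeq z$ and all entries $t\in O$ of $w$.

Suppose that the claim fails at $t_0$. Put $n=k+1$ and $\delta_0=1$. For $j=1,\dots,n$, we construct $w_j$, $t_j$ and $\delta_j$ as follows.

Concatenate $z_{t_0},\dots,z_{t_{j-1}}$ and $n$ further *spare* copies of $t_0$. Since the claim fails, some list $w_j$ containing this concatenation has an entry $t_j$ with

$$|t_j-t_0|<\delta_{j-1}\quad\text{and}\quad e_{w_j}(t_j)\ne0.$$

The residual of $w_j$ vanishes at $t_0,\dots,t_{j-1}$, so $t_j$ differs from these points. In particular, it is not a spare copy. The number $e_{w_j}(t_j)$ is thus a fixed linear combination of partial derivatives of $f$ at non-spare positions. By continuity of $\nabla f$, there is $0<\delta_j\le\delta_{j-1}$ such that it remains nonzero when each spare copy moves by less than $\delta_j$.

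Once all points are chosen, form $w_j'$ from $w_j$ by moving $n-j$ spare copies to $t_{j+1},\dots,t_n$. These points lie within $\delta_j$ of $t_0$, so $e_{w_j'}(t_j)\ne0$. For $i<j$, we still have $w'_j\succeq z_{t_i}$, so $e_{w_j'}(t_i)=0$.

Every $w_j'$ contains the set $X=A\cup\{t_1,\dots,t_n\}$. The $n$ vectors $(e_{w_j'}(t_i))_{1\le i\le n}$ are triangular, hence independent. They are the images of the vectors $p_{w_j'}|_X\in W(X)$ under a single linear map. Hence $\dim W(X)\ge k+1$, a contradiction. This proves the claim.

Cover $J$ by finitely many of these neighborhoods and concatenate their lists into $z^J$. We obtain

$$p_w(t)=\sum_{a\in A}p_w(a)\,c_a(t)\quad\text{for all }w\succeq z^J\text{ and all entries }t\text{ of }w.\tag{12}$$

Since $\nabla f(w)\ne0$, this also shows that $d_J\ge1$.

**Step 3: continuity.** Fix $t_0\in J$. We have $W(A\mid(z^J,t_0))\supseteq U(A)=\mathbb R^A$. So there are lists $y_1,\dots,y_{d_J}\succeq z^J$ for which the vectors $p_{(y_l,t_0)}|_A$ form a basis. Applying (12) to the lists $(y_l,t)$ gives a square linear system for $(c_a(t))_{a\in A}$. Its matrix and right-hand side are continuous in $t$, and the matrix is invertible at $t_0$. Hence each $c_a$ is continuous at $t_0$.

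**Step 4: exponential polynomials.** Note that a space of functions has dimension at most $k$ if its restriction to every finite set does.

Let $I'$ be an open interval whose closure lies in the interior of $J$. For all sufficiently small $|s|$, we have $I'\subset J+s$. Step 1, applied to $J+s$, then gives $V_{J+s}|_X\subseteq W(X)$ for all finite $X\subset I'$. By (11), the small translates of any $\varphi\in V_J$ span a space of dimension at most $k$ on $I'$. Lemma 2 and Step 3 show that $\varphi$ is an exponential polynomial on $J$. We extend it to $\mathbb R$.

Let $V$ be the sum of the spaces $V_J$ over all $J$. It is nonzero, and it is translation invariant by (11).

To bound its dimension, take finitely many intervals $J_i$, and let $J_i'$ be their translates centered at $0$. By §A.2 and (11), for any $\delta>0$ the space

$$E=\sum_i\ \sum_{|s|<\delta}V_{J_i'+s}$$

contains every $V_{J_i}$. For small $\delta$, all the intervals $J_i'+s$ contain a common open interval $I$. Then $E|_X\subseteq W(X)$ for all finite $X\subset I$. So $E$ has dimension at most $k$ on $I$, and hence on $\mathbb R$ by analyticity. It follows that $d\triangleq\dim V\le k$.

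By (12), part (a) holds for every padding $z\succeq z^J$ with entries in $J$.

**Step 5: from gradients to values.** Let $\varphi_1,\dots,\varphi_d$ be a basis of $V$, and set

$$\Lambda(t)\triangleq\Big(\int_0^t\varphi_l\Big)_{l\le d},\qquad M(w)\triangleq\sum_i\Lambda(w_i).$$

Consider a continuous, piecewise $C^1$ curve of lists $w(s)\succeq z^J$ with entries in $J$. By (12), $\frac{d}{ds}f(w(s))$ is a linear combination of the coordinates of $\frac d{ds}M(w(s))$. So $f$ is constant along any such curve on which $M$ is constant.

Choose anchors $b\in\mathbb R^d$ for $V$ in the interior of $J$. The Jacobian of $M:\mathbb R^d\to\mathbb R^d$ at $b$ is invertible. By the inverse function theorem, there are $\rho>0$ and a smooth map $\beta$ from the open ball of radius $\rho$ to $J^d$ such that

$$\beta(0)=b,\qquad M(\beta(v))=M(b)+v.$$

Let $C=\max_{s,t\in J}\|\Lambda(s)-\Lambda(t)\|$ and fix an integer $L>(d+1)C/\rho$. The padding $z$ consists of $z^J$ and $L$ copies of $b$. It does not depend on $D$.

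Let $x,x'\in J^D$ satisfy $M(x)=M(x')$. We use the Steinitz lemma (Grinberg and Sevast'yanov, 1980): vectors of $\mathbb R^d$ of norm at most $C$ that sum to zero can be ordered so that all partial sums have norm at most $dC$. Apply it to the vectors $\Lambda(x_i')-\Lambda(x_i)$.

In that order, move the entries one at a time along the segments from $x_i$ to $x_i'$. The resulting curve $x(s)$ satisfies $\|M(x(s))-M(x)\|\le(d+1)C$. At the same time, replace each of the $L$ copies of $b$ by

$$\beta\Big(\frac{M(x)-M(x(s))}{L}\Big),$$

and leave $z^J$ fixed. The whole list moves from $(x,z)$ to $(x',z)$ with $M$ constant. Hence $f(x,z)=f(x',z)$, which is part (b). ∎

### A.7 Proof of Proposition 3 (bias and pruning)

**Bias.** By Lemma 1, the supremum equals $f(\mathbf 0_{|\mathcal Y|})$ and is attained at $\theta=0$.

Apply claim 3 with $J=[-2,0]$, and choose anchors $b\in(-2,-1)^d$ for $V$. Append $b$ to the padding $z$; this preserves (a) and (b). Since $b$ consists of anchors, there is $C$ such that $\sup_J|\varphi|\le C\max_l|\varphi(b_l)|$ for all $\varphi\in V$. For $t\in[-1,0]$ and $n\ge1$, let

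$$h_n(t)\triangleq f(t\mathbf 1_n,z).$$

Let $\varphi\in V$ represent the gradient at this list. By property 3 of Lemma 1, $0\le\varphi(b_l)\le\varphi(t)$. The gradient sums to one, so $1\le(n+C|z|)\varphi(t)$. Therefore $h_n'(t)=n\varphi(t)\ge\kappa\triangleq1/(1+C|z|)$, and

$$h_n(0)\ge h_n(-1)+\kappa\quad\text{for all }n\ge1.\tag{13}$$

By the inverse function theorem, for a large integer $r$ there is $b'\in(-2,-1)^d$ with

$$r\big(M(b')-M(b)\big)=\Lambda(0)-\Lambda(-1).$$

Let $y$ consist of the entry $0$ and $r$ copies of $b$. Let $y'$ consist of the entry $-1$ and $r$ copies of $b'$. These lists have the same length $L=1+rd\ge2$ and the same moments, and all entries of $y'$ are at most $-1$.

Write $y^n$ for $n$ copies of $y$. Using in turn property 4 of Lemma 1, part (b), monotonicity and (13), we get

$$h_n(0)\le f(y^n,z)=f((y')^n,z)\le h_{Ln}(-1)\le h_{Ln}(0)-\kappa.$$

Since $h_1(0)\ge0$, induction gives $h_{L^j}(0)\ge j\kappa$. The entries of $z$ are at most $0$, so $f(\mathbf 0_D)\ge j\kappa$ whenever $D\ge L^j+|z|$. Finally, $f(\mathbf 0_D)>0$ for every $D\ge2$ by strict convexity. Together these bounds give $f(\mathbf 0_D)\ge c\log D$ for some $c>0$ and all $D$.

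**Pruning.** Choose anchors $b$ for $V$ below $\min(x)$, and an interval $J$ containing the entries of $x$ and $b$. Let $z$ be the padding of $J$, and let $\varphi\in V$ represent the gradient at $(x,b,z)$. If $\varphi(x_i)=0$ for some $i$, then $\varphi(b)=0$ by property 3 of Lemma 1, so $\varphi=0$. This is impossible, because the gradient sums to one. The list $(b,z)$ therefore has the required property. ∎

### A.8 Proof of Proposition 4 (Viterbi trellis)

**Upper bound.** Let state $i$ of layer $t$ store the weights of all edges that enter state $i$ in layers $1,\dots,t$. This takes at most $TS$ numbers. The sink then sees every weight and can evaluate $\mathrm{LP}_\Omega$.

**Lower bound.** Call $\lfloor S/2\rfloor$ of the states *early* and the others *late*. Assign weights as follows.

- Edges from the source to early states, and all edges into the sink, have weight $0$.
- For $2\le t\le T-1$, an edge into layer $t$ has weight $0$ if it keeps the state unchanged. If it goes from an early state to a late state, it has its own free weight.
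- An edge into layer $T$ has weight $0$ if it keeps a late state unchanged. One chosen edge into layer $T$, from an early state to a late state, has weight $z\in\mathbb R$.
- All other edges have weight $-Q$.

The free weights form a vector $x\in\mathbb R^n$ with $n=(T-2)\lfloor S^2/4\rfloor$. A path that avoids the edges of weight $-Q$ changes state exactly once and is determined by that change. The scores of these paths are exactly the entries of $(x,z)$. By Lemma 1, $\mathrm{LP}_\Omega\to f(x,z)$ as $Q\to\infty$, uniformly on compact sets.

By §A.5 the rank is infinite, so Lemma 3 applies with this $n$ and $L=1$. Fix $Q$ so that $|\mathrm{LP}_\Omega-f(x,z_j)|<\varepsilon$ for all $x\in\Sigma$ and all $j$.

In an exact program of width $k$, the messages of layer $T-1$ form a continuous function $\sigma(x)\in\mathbb R^{Sk}$. The output depends only on $\sigma(x)$ and $z$. Lemma 3 forces $Sk\ge n$. We conclude using $\lfloor S^2/4\rfloor\ge S^2/5$ for $S\ge2$. ∎

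### A.9 Proof of Proposition 5 (sparse layers)

We have $\max(x)\le s(x)\le\max(x)+1/2$. Sparsemax has the form $(x-\tau)_+$ with $\tau\ge\max(x)-1$. So entries at most $\max(x)-1$ can be deleted without changing $s(x)$. In particular, $s(a,b)=\max(a,b)$ when $|a-b|\ge1$.

**The regularizer.** The function $f_K$ is symmetric, convex and non-decreasing, and it satisfies $f_K(x+c)=f_K(x)+c$ and $f_K\ge\max$. Its convex conjugate $\Omega$ therefore has domain exactly $\triangle^D$, and $f_K=\max_\Omega$. A closed convex function that is finite on a simplex is continuous on it (Rockafellar, 1970, Theorem 10.2), so $\Omega$ is continuous.

The functions $s$ and $B$ are Lipschitz and have Lipschitz gradients. Hence $\nabla f_K$ is Lipschitz, and $\Omega$ is strongly convex. The identity $\inf_tf_K(x,t)=f_K(x)$ gives $\Omega(q,0)=\Omega(q)$. For a single entry $t$, we have $B(t)<t-1$, so $f_K(t)=t$ and $\Omega(1)=0$.

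**Width.** Let $s_K(x)\le s(x)$ be the value of $s$ on the $K$ largest entries of $x$, or on all of them if there are fewer. If at most $K$ entries exceed $\max(x)-1$, then $s_K(x)=s(x)$. Otherwise, the inequality $\log y\ge1-1/y$ gives

$$B(x)\ge\max(x)-2+\gamma\log\frac{K+1}{K+1/2}\ge\max(x)-2+\frac{\gamma}{2K+2}=\max(x)+\frac32.$$

Then $B(x)\ge s(x)+1\ge s_K(x)+1$, so $f_K(x)=B(x)=s(s_K(x),B(x))$.

In both cases, $f_K(x)=s(s_K(x),B(x))$. It therefore suffices to store the $K$ best scores and one log-sum-exp value at each node.

**Sparsity.** Under the stated condition,

$$\sum_ie^{(x_i-\max(x))/\gamma}\le K+\frac{D-1}{2D}<K+\frac12.$$

Hence $B(x)<\max(x)-1\le s(x)-1$. The inequality $B<s-1$ persists in a neighborhood of $x$, so $f_K=s$ on that neighborhood and the gradients agree. ∎
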